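# AUGMENTED LAGRANGIANS AND TYPICAL MARGINAL VALUES IN QUADRATIC PROBLEMS OF ARBITRARY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Rockafellar expressed the marginal values of a problem with finitely many parameters, but possibly infinitely many decision variables, through saddle points of the augmented Lagrangian at neighboring parameter values. We ask how many parameter values have such a saddle point. The problems considered are posed in Hilbert space, have $m$ constraints, all of them perturbed, and satisfy his semicontinuity, compactness and growth assumptions.

For quadratic data, convex or not, almost every feasible parameter value has a saddle point. Within bounded ranges of parameters and optimal values, those needing a penalty larger than $r$ have measure at most $Cr^{-1/2}$. The exponent is sharp, and $C$ does not depend on the dimension of the decision space. Almost everywhere, moreover, the marginal value is the only Lagrange multiplier whose Hessian has finite Morse index. The index condition cannot be dropped: we show that Sard's theorem fails for quadratic maps from $\ell^2$ to $R^3$. With cubic data, any Lipschitz function on an interval can be built into the optimal value function, and saddle points can be absent almost everywhere in an open set.

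## 1. INTRODUCTION

Consider the family of problems

$$\text{minimize } f_0(x)\ \text{ over all } x\in\mathcal X \text{ satisfying } f(x)+u\in K. \tag{1.1}$$

Here $\mathcal X$ is a real Hilbert space, $f_0$ and the components of $f=(f_1,\dots,f_m)$ are continuous polynomials, $K\subset R^m$ is a closed convex cone, and $u\in R^m$ is a parameter. Nonlinear programming corresponds to $K=R^l_-\times\{0\}$. Every constraint is perturbed, and there is no other restriction on $x$.

Let $F(u,x)$ be $f_0(x)$ if $x$ is feasible and $+\infty$ otherwise. Write $p(u)$ for the optimal value and $X(u)$ for the set of optimal solutions. We adopt the assumptions of Rockafellar [1], with the weak topology on $\mathcal X$:

$$\begin{cases}F \text{ is lower semicontinuous;}\\ \{x\mid F(u,x)\le\alpha \text{ for some } u\in U\} \text{ is bounded for all bounded } U \text{ and real }\alpha;\\ p \text{ majorizes a quadratic function.}\end{cases}\tag{1.2}$$

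Then $p$ is lower semicontinuous, and $X(u)\neq\emptyset$ where $p$ is finite. For quadratic nonlinear programs, (1.2) holds for instance if one inequality constraint is strongly convex and every other function has a compact Hessian. In $R^n$ the compactness is automatic.

The augmented Lagrangian is

$$L_{u,r}(x,y)=\inf_{u'}\{F(u',x)-\langle y,u'-u\rangle+\tfrac r2|u'-u|^2\}.$$

When $p(u)<\infty$, the pair $(x,y)$ is a saddle point of $L_{u,r}$ exactly when $x\in X(u)$ and

$$p(u')\ge p(u)+\langle y,u'-u\rangle-\tfrac r2|u'-u|^2\quad\text{for all }u'; \tag{1.3}$$

see [2] and [1, Theorem 3]. The vectors $y$ satisfying (1.3) for some $r$ form the proximal subgradient set $\partial^*p(u)$. The set of all saddle points, for all $r$, is thus $S(u)=X(u)\times\partial^*p(u)$. We write $r(u)$ for the infimum of the $r>0$ admitting a saddle point, with $r(u)=\infty$ if there is none.

Let $Y(u)$ consist of the limits of vectors $y^j\in\partial^*p(u^j)$ with $u^j\to u$ and $p(u^j)\to p(u)$. Let $Y_0(u)$ consist of the limits of $\lambda_jy^j$ for such sequences, with $\lambda_j\downarrow0$. According to [1, §§1–2], Clarke's subgradients of $p$, the generalized marginal values, are given by

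$$\partial p(u)=\operatorname{cl\,co}\,[Y(u)+Y_0(u)], \tag{1.4}$$

and $p$ is Lipschitz continuous near $u$ if and only if $Y_0(u)=\{0\}$.

Formula (1.4) needs saddle points only for a dense set of parameters. How large is that set, and are the limits and the convex hull really needed at a typical $u$? For smooth data in $R^n$, questions of genericity are handled by Sard's theorem, as in Spingarn and Rockafellar [3]. For semialgebraic data there are the results of Drusvyatskiy and Lewis [4] and of Drusvyatskiy, Ioffe and Lewis [5]. Quantitative versions of Sard's theorem are available [6], but their constants depend on $n$.

The setting of [1] allows $n=\infty$, and there Sard's theorem fails already for cubic polynomials, as Kupka [7] showed. Lerario, Rizzi and Tiberio [8] recover it on compact sets whose Kolmogorov widths decay at a sufficiently fast exponential rate. They also record the expectation that it holds without restriction for polynomial maps of degree two [8, Remark 3].

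We shall see that the answer depends on the degree of the data. Let $\ell(x,y)=f_0(x)+\langle y,f(x)\rangle$, let $K^\circ$ be the polar cone, and let $M^1(u)$ be the set of $y$ such that, for some $x\in X(u)$,

$$\nabla_x\ell(x,y)=0,\qquad y\in K^\circ,\qquad \langle y,f(x)+u\rangle=0. \tag{1.5}$$

For quadratic data the Hessian $A(y)$ of $\ell(\cdot,y)$ does not depend on $x$. Its *index* is the supremum of the dimensions of subspaces on which it is negative definite. Put

$$M^2(u)=\{y\in M^1(u)\mid \operatorname{ind}A(y)<\infty\}.$$

Second-order conditions of this type are familiar from Rockafellar [9] and Arutyunov [10].

In §2 we bound the area of the set of pairs (multiplier, constraint value) in terms of the index instead of the dimension. In §3 we deduce, for quadratic data satisfying (1.2), a sharp dimension-free bound on the distribution of $r(u)$. We also show that $\partial p(u)=\partial^*p(u)=M^2(u)=\{\nabla p(u)\}$ at almost every feasible $u$.

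In §4 we give a counterexample to the expectation in [8], for which $M^1(u)$ contains a line throughout an open set. Thus in infinite dimensions the second-order refinement advocated in [1] can be indispensable even at typical parameters. Finally we show that cubic data admit no such theory.

## 2. AN AREA ESTIMATE FOR MULTIPLIERS OF BOUNDED INDEX

In this section and the next the data are quadratic:

$$f_i(x)=\langle\hat A_i\hat x,\hat x\rangle,\qquad \hat x=(1,x),$$

with $\hat A_i$ bounded and self-adjoint on $R\times\mathcal X$. The letter $C$ stands for constants that depend only on $m$ and on the number $N$ in the statement concerned. Hausdorff measure is written $\mathcal H^m$. The present section does not use (1.2), and $\mathcal X$ need not be separable.

The idea is to turn each critical point of bounded index into a line segment in the graph of a monotone operator. Directions of segments on convex surfaces were shown to form small sets by Ewald, Larman and Rogers [11], and Fu, Pokorný and Rataj [12] extended this to pairs consisting of a direction and a normal. We need a uniform bound, which we prove directly from Fan's minimum principle for sums of eigenvalues [13] and Minty's parameterization [14].

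**THEOREM 1.** *Let $N\ge1$, $R\ge 1$, and $\|\hat A_i\|\le N$ for $i=0,\dots,m$. Let $\Gamma$ be the set of triples $(y,z,t)=(y,f(x),\ell(x,y))$ for which*

$$|x|\le N,\qquad |y|\le R,\qquad \nabla_x\ell(x,y)=0,\qquad \operatorname{ind}A(y)\le k.$$

(a) *Any two triples in $\Gamma$ satisfy $|t-t'|\le C|y-y'|$.*

(b) *$\Gamma$ is covered by the images of countably many locally Lipschitz maps $s\mapsto(y(s),z(s),t(s))$ on $R^m$, each satisfying $Dt=z^TDy$ almost everywhere.*

(c) *$\mathcal H^m\{(y/R,z)\mid (y,z,t)\in\Gamma\}\le C(k+1)^m$.*

**Proof.** Dividing $f_0$ by $R$ divides $y$ and $t$ by $R$, so we may take $R=1$. Let $J$ be the orthogonal projection of $R\times\mathcal X$ onto its first factor. For $\eta=(y,t)$ put

$$H(\eta)=\hat A_0+\sum_{i=1}^m y_i\hat A_i-tJ,\qquad\text{so that}\qquad \langle H(\eta)\hat x,\hat x\rangle=\ell(x,y)-t.$$

A triple in $\Gamma$ arising from $x$ satisfies $H(\eta)\hat x=0$. Splitting the space into the line through $\hat x$ and $\{0\}\times\mathcal X$ shows that $H(\eta)$ has the same index as $A(y)$. Its negative spectrum therefore consists of at most $k$ eigenvalues, counted with multiplicity. For two triples we have $\langle (H(\eta)-H(\eta'))\hat x,\hat x'\rangle=0$, that is,

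$$t-t'=\sum_i(y_i-y_i')\langle\hat A_i\hat x,\hat x'\rangle .$$

This proves (a).

Let $\Gamma_n$ be the closure of the set of triples in $\Gamma$ for which $H(\eta)$ has no spectrum in $(-1/n,0)$. This spectral gap and the bound on the index persist on the closure. The compact sets $\Gamma_n$ increase and cover $\Gamma$. It suffices to prove (b) and (c) for each $\Gamma_n$, with $C$ independent of $n$.

*A parameterization.* The gap gives $H(\eta)\ge-nH(\eta)^2$. For two of the triples defining $\Gamma_n$ we have $H(\eta)\hat x'=(H(\eta)-H(\eta'))\hat x'$, so by (a)

$$t'+\langle z',y-y'\rangle-t=\langle H(\eta)\hat x',\hat x'\rangle\ge-n|H(\eta)\hat x'|^2\ge-c|y-y'|^2, \tag{2.1}$$

where $c>0$ depends on $n$. The inequality between the outer terms extends to $\Gamma_n$. Define

$$\varphi(w)=\max_{(y',z',t')\in\Gamma_n}\{c|w|^2-t'-\langle z',w-y'\rangle-c|w-y'|^2\}.$$

This is a maximum of affine functions, finite and convex on $R^m$. By (2.1), every triple in $\Gamma_n$ has $\varphi(y)=c|y|^2-t$ and $2cy-z\in\partial\varphi(y)$. It is therefore the value, at $s=(1+2c)y-z$, of the map

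$$y(s)=(I+\partial\varphi)^{-1}s,\qquad z(s)=(1+2c)y(s)-s,\qquad t(s)=c|y(s)|^2-\varphi(y(s)).$$

The proximal mapping $y(\cdot)$ is nonexpansive and is the gradient of a convex function. So, almost everywhere, $G=Dy$ is symmetric and positive semidefinite, and

$$T:=Dz=(1+2c)G-I.$$

The function $s'\mapsto\varphi(y(s'))-\langle s-y(s),y(s')\rangle$ is minimized at $s$. Hence $D(\varphi\circ y)=(s-y)^TG$ almost everywhere, and $Dt=z^TG$. This proves (b).

Let $\Omega$ be the compact set of $s$ that are mapped into $\Gamma_n$.

*A monotone relation.* Let $P(\eta)$ be the spectral projection of $H(\eta)$ for $(-\infty,-1/(2n))$. Near the points $\eta$ coming from $\Gamma_n$ it is analytic and has rank at most $k$. At those points it is the projection for the whole negative spectrum. For $Q$ of finite rank write

$$\Psi(Q)=(\operatorname{tr}\hat A_1Q,\dots,\operatorname{tr}\hat A_mQ,-\operatorname{tr}JQ),\qquad \beta(\eta)=\Psi(P(\eta)).$$

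By the first-order perturbation formula, $\beta$ is the gradient of $\operatorname{tr}H(\eta)P(\eta)$. Thus $B=-D\beta$ is symmetric.

Set $\kappa=1/(1+N^2)$. For a triple arising from $x$ and for $0\le\theta\le\kappa$, consider

$$Q=P(\eta)+\theta\,\hat x\otimes\hat x.$$

Since $\hat x$ lies in the kernel of $H(\eta)$, we have $0\le Q\le I$, and $\operatorname{tr}H(\eta)Q$ is the sum of the negative eigenvalues. So $Q$ minimizes $\operatorname{tr}H(\eta)Q'$ over all finite-rank $Q'$ with $0\le Q'\le I$. Adding the resulting inequalities for two such operators gives $\operatorname{tr}\,(H(\eta)-H(\eta'))(Q-Q')\le0$. In other words,

$$\big\langle\eta-\eta',\ \beta(\eta)+\theta(z,-1)-\beta(\eta')-\theta'(z',-1)\big\rangle\le0\qquad(0\le\theta,\theta'\le\kappa). \tag{2.2}$$

By continuity this holds throughout $\Gamma_n$.

On $\Omega\times[\kappa/3,2\kappa/3]$ define

$$W(s,\theta)=\eta(s)-\beta(\eta(s))-\theta\,(z(s),-1)\in R^{m+1}.$$

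This map is injective. Indeed, equal values force $\eta=\eta'$ by (2.2), hence $\theta=\theta'$ and $z=z'$, hence $s=s'$. Its first $m$ coordinates are bounded by $C(k+1)$, and its last by $C$. The area formula [15, 3.2.3] yields

$$\int_{\Omega}\int_{\kappa/3}^{2\kappa/3}|\det DW|\,d\theta\,ds\le C(k+1)^m. \tag{2.3}$$

*The Jacobian.* Fix a density point $s$ of $\Omega$ at which the derivative formulas above hold. Then $D\eta=EG$, where $E=\binom{I}{z^T}$. Multiplying $DW$ on the left by $\left(\begin{smallmatrix}I&z\\0&1\end{smallmatrix}\right)$ turns its last column into $(0,1)$. Therefore

$$\det DW=\det\big[(E^TE+E^TBE)G-\theta T\big]. \tag{2.4}$$

Let $V$ be the range of $G$. On $V$ let $\Delta=TG^{-1}$, which is symmetric, and let $\bar B$ be the compression of $E^TBE$ to $V$. Take $\theta=\theta'$ in (2.2) and pass to the limit along $\Omega$. Since $s$ is a density point, every direction $v$ is obtained, and

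$$\langle E^TBE\,Gv,Gv\rangle\ge\theta\langle Gv,Tv\rangle .$$

Thus $\bar B\ge\theta\Delta$ for $0\le\theta\le\kappa$. The matrices $B_1=\bar B/\kappa$ and $B_2=B_1-\Delta$ are consequently positive semidefinite. For $\kappa/3\le\theta\le2\kappa/3$ we get

$$\bar B-\theta\Delta=(\kappa-\theta)B_1+\theta B_2\ge\tfrac\kappa3(B_1+B_2).$$

On the kernel of $G$ the matrix in (2.4) acts as $\theta I$, so it is block triangular. Using also $E^TE\ge I$, we obtain

$$|\det DW|\ge(\kappa/3)^m\det(G|_V)\det(I+B_1+B_2). \tag{2.5}$$

Put $\Xi=I+B_1+B_2$. The Cauchy–Schwarz inequality gives, for complex vectors,

$$|\langle(I+\mathrm iB_1-\mathrm iB_2)\xi,\xi'\rangle|\le\langle\Xi\xi,\xi\rangle^{1/2}\langle\Xi\xi',\xi'\rangle^{1/2}.$$

So $\Xi^{-1/2}(I+\mathrm i\Delta)\Xi^{-1/2}$ is a contraction, and $|\det(I+\mathrm i\Delta)|\le\det\Xi$. The area element of $s\mapsto(y(s),z(s))$ is

$$\det(G^2+T^2)^{1/2}=\det(G|_V)\,|\det(I+\mathrm i\Delta)|.$$

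By (2.5) it is at most $(3/\kappa)^m|\det DW|$. Integrating and using (2.3) proves (c). ∎

## 3. SADDLE POINTS AND MARGINAL VALUES AT ALMOST EVERY PARAMETER

We now assume (1.2). The link with §2 is the following form of a standard second-order argument (compare [9]).

**LEMMA.** *Suppose $p(u)<\infty$. Each $y\in Y(u)$ satisfies (1.5) for some $x\in X(u)$ and has $\operatorname{ind}A(y)\le m$. Each $y\in Y_0(u)$ satisfies the same conditions with $f_0$ deleted from $\ell$.*

**Proof.** First let $y\in\partial^*p(u)$ and $x\in X(u)$. Any $x'$ is feasible for $u'=u+f(x)-f(x')$. So (1.3) shows that $x$ minimizes

$$\ell(\cdot,y)+\tfrac r2|f(\cdot)-f(x)|^2.$$

Hence $\nabla_x\ell(x,y)=0$, and $A(y)$ is positive semidefinite on the kernel of $Df(x)$, whose codimension is at most $m$. For $e\in K$ and $0<\varepsilon<1$, the point $x$ is also feasible for $u'=u+\varepsilon(e-f(x)-u)$. Then (1.3) gives $\langle y,e-f(x)-u\rangle\le0$ for all $e\in K$, which is the rest of (1.5).

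Next let $(\lambda_j,\lambda_jy^j)\to(y_0,y)$, with $y^j$ and $u^j$ as in the definitions of $Y(u)$ and $Y_0(u)$. Here $\lambda_j=y_0=1$ in the first case and $y_0=0$ in the second. By (1.2), a subsequence of solutions $x^j\in X(u^j)$ converges weakly to some $x\in X(u)$. Stationarity is an affine equation whose coefficients converge in norm, so it passes to the limit. So do the bound on the index and the condition $y\in K^\circ$.

At a stationary point a quadratic function $\langle Ax,x\rangle+2\langle b,x\rangle+c$ has the value $\langle b,x\rangle+c$. The values of the Lagrangians therefore converge as well:

$$y_0f_0(x)+\langle y,f(x)\rangle=\lim\lambda_j\big(p(u^j)-\langle y^j,u^j\rangle\big)=y_0p(u)-\langle y,u\rangle.$$

This gives $\langle y,f(x)+u\rangle=0$. ∎

The cone can be removed by slack variables. Introduce a square-summable family $\sigma=(\sigma_e)$, indexed by the unit vectors $e\in K$, and put

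$$\tilde f(x,\sigma)=f(x)-\sum_e\sigma_e^2\,e.$$

If (1.5) holds, write $f(x)+u=\sigma_e^2e$ with a single $e$, or take $\sigma=0$ if this vector vanishes. Then $\tilde f(x,\sigma)=-u$, and the new Lagrangian is stationary at $(x,\sigma)$. Its index is unchanged, since $y\in K^\circ$. Thus

$$(y,\,-u,\,p(u)-\langle y,u\rangle) \tag{3.1}$$

is one of the triples of Theorem 1 for $(f_0,\tilde f)$. A bound $N\ge1$ on the operators $\hat A_i$ remains valid for these data, and $|\sigma|^2=|f(x)+u|$.

For the quantitative statements, fix a closed ball $U\subset R^m$ and a level $\alpha$. Let $U'$ be the concentric ball of twice the radius, and put

$$U_\alpha=\{u\in U\mid p(u)\le\alpha\}.$$

By (1.2) we can choose $N\ge\max\{1,\alpha\}$ so that

$$\begin{cases}\|\hat A_i\|\le N \text{ for all } i,\quad \text{and } p(u)\ge-N(1+|u|^2)\text{ for all } u;\\ U\text{ has radius at least }1/N,\quad \text{and } |u|\le N\text{ on }U';\\ |x|\le N\text{ whenever }x\in X(u),\ u\in U',\ p(u)\le\alpha.\end{cases} \tag{3.2}$$

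The Lemma and Theorem 1(c) give, for every $R\ge1$,

$$\mathcal H^m\{(y/R,u)\mid u\in U',\ p(u)\le\alpha,\ y\in Y(u),\ |y|\le R\}\le C. \tag{3.3}$$

**THEOREM 2.** *For quadratic data satisfying (1.2) and (3.2), one has*

$$\operatorname{meas}\{u\in U_\alpha\mid r(u)>r\}\le Cr^{-1/2}\quad\text{for all }r>0.$$

*If $p$ is finite and Lipschitz continuous on $U'$ with constant $\Lambda\ge1$, the bound improves to $C\Lambda/r$. The constant $C$ depends only on $m$ and $N$, and not on $\mathcal X$ or $K$.*

**Proof.** Since $\operatorname{meas}U\le C$, we may assume $r\ge16N^5$, and in the Lipschitz case also $r\ge2\Lambda$. For $a\in U_\alpha$ let $u$ minimize $p(u)+\frac r2|u-a|^2$. Then (1.3) holds with $y=r(a-u)$, and $p(u)\le p(a)\le\alpha$. From (3.2),

$$(\tfrac r2-2N)|u-a|^2\le2N+2N^3.$$

Hence $|u-a|\le4N^{3/2}r^{-1/2}\le1/N$, and $u\in U'$. Thus $|y|\le R$ for $R=4N^{3/2}r^{1/2}$. In the Lipschitz case $\frac r2|u-a|^2\le\Lambda|u-a|$, and we take $R=2\Lambda$ instead. In both cases $1\le R\le r$, and we must establish the bound $CR/r$.

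The minimizer $u$ is a subgradient at $a$ of the finite convex function

$$g(a)=\max_{u'}\{\langle a,u'\rangle-\tfrac12|u'|^2-p(u')/r\}.$$

On a Borel set $U^\circ\subset U_\alpha$ of full measure, $u(a)=\nabla g(a)$ exists and is differentiable relative to $U^\circ$. Its derivative is symmetric, with eigenvalues $\mu_j(a)\ge0$ [16, Theorem 13.51]. The area formula applies to such maps [15, 3.1.8 and 3.2.3].

The map $a\mapsto(y(a)/R,u(a))$ is injective, because $a=u+y/r$, and it takes values in the set in (3.3). Its area element is

$$\prod_j\big(\mu_j^2+(r/R)^2(1-\mu_j)^2\big)^{1/2}\ \ge\ 2^{-(m-1)/2}\,\frac rR\,\max_j|1-\mu_j| ,$$

since every factor is at least $2^{-1/2}$. Also $1-\prod_j\mu_j\le m\max_j|1-\mu_j|$. Therefore

$$\int_{U^\circ}\Big(1-\prod_j\mu_j\Big)\,da\le CR/r. \tag{3.4}$$

The map $\nabla g$ is injective on the set where $\prod_j\mu_j>0$, since a convex function is affine between two points with the same gradient. By (3.4), the set $u(U^\circ)$ has measure at least $\operatorname{meas}U_\alpha-CR/r$.

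This set lies within distance $R/r$ of $U$, so its part outside $U$ has measure at most $CR/r$. Its part inside $U$ consists of points of $U_\alpha$ at which (1.3) holds for some $y$. The set of all such points is $\sigma$-compact, hence measurable, and its complement in $U_\alpha$ has measure at most $CR/r$. ∎

Both exponents are sharp, already for $\mathcal X=R$. For the first, minimize $x$ subject to

$$1-x^2+u_1\le0,\qquad -x+u_2\le0.$$

Let $0\le u_1\le1$ and $b=(1+u_1)^{1/2}$. Then $p(u)=b$ for $|u_2|<b$, whereas $p(u_1,-b)=-b$. For $|u_2|<b$, (1.3) forces $y_2=0$ and hence $r(u)\ge4/(u_2+b)^2$. So for $r\ge1$ we have $r(u)>r$ on a set of measure $2r^{-1/2}$.

For the second, minimize $-x^2$ subject to $x-1+u_1\le0$ and $-x-1+u_2\le0$. Near the origin, $p(u)=-(1-\min\{u_1,u_2\})^2$. At $u=(u_1,u_1+d)$ with $d>0$ small, testing (1.3) at $u'=(u_1,u_1-d)$ gives $r(u)\ge(1-u_1)/d$. So $r(u)>r$ on a strip whose width has order $1/r$.

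**THEOREM 3.** *Let the data be quadratic and satisfy (1.2).*

(a) *Under (3.2), the set of $u\in U_\alpha$ near which $p$ fails to be Lipschitz continuous has $\mathcal H^{m-1}$-measure at most $C$.*

(b) *At almost every $u$ with $p(u)<\infty$, the function $p$ is strictly differentiable, and*

$$\partial p(u)=\partial^*p(u)=M^2(u)=\{\nabla p(u)\},\qquad S(u)=X(u)\times\{\nabla p(u)\}.$$

**Proof.** (a) At such a point there is a nonzero $y\in Y_0(u)$. Scale it so that a coordinate $y_i$ of largest absolute value equals $\pm1$. Denote by $y'$ and $u'$ the remaining coordinates of $y$ and $u$.

Regard $\pm\tilde f_i$ as the objective and the other $m-1$ components of $\tilde f$ as constraints. By the Lemma, $(y',-u',t)$ with $t=-\langle y,u\rangle$ is a triple of Theorem 1 for these data, with $k=m$ and $R=\sqrt m$. The pairs $(y',u')$ thus form a set of $\mathcal H^{m-1}$-measure at most $C$. By Theorem 1(a),

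$$\pm u_i=-t-\langle y',u'\rangle$$

is a Lipschitz function of such a pair, with constant $C$. (If $m=1$, it takes at most one value.) Summing over $i$ and the two signs proves (a).

(b) By (a) and Rademacher's theorem, almost every $u$ with $p(u)<\infty$ is a point near which $p$ is Lipschitz continuous and at which it is differentiable. We claim that $M^2(u)\subset\{\nabla p(u)\}$ for almost all of these.

The triples (3.1) with $y\in M^2(u)$ are covered by countably many maps as in Theorem 1(b), when $k$, $N$ and $R$ run through the integers. Fix one such map, and put

$$u(s)=-z(s),\qquad q(s)=t(s)-\langle y(s),z(s)\rangle.$$

Then $Dq=y^TDu$ almost everywhere. The parameters $s$ that produce triples (3.1) belong to the Borel set $\Omega$ on which $p(u(s))=q(s)$.

Let $\Omega'$ consist of the density points of $\Omega$ in $\Omega$ at which $Dq=y^TDu$ and $Du$ is invertible. By the area formula, $u(\Omega\setminus\Omega')$ is a null set. If $s\in\Omega'$ and $p$ is differentiable at $u(s)$, differentiating $p\circ u=q$ along $\Omega$ gives

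$$\nabla p(u(s))^TDu=y(s)^TDu.$$

Hence $y(s)=\nabla p(u(s))$, which proves the claim.

For almost every feasible $u$ we now have

$$\emptyset\ne\partial^*p(u)\subset Y(u)\subset M^2(u)\subset\{\nabla p(u)\},\qquad Y_0(u)=\{0\},$$

where the nonemptiness comes from Theorem 2. By (1.4), $\partial p(u)$ is a singleton. For a Lipschitz function this is equivalent to strict differentiability. ∎

## 4. THE ROLE OF THE INDEX AND OF THE DEGREE

If Sard's theorem held for quadratic maps, one could hope to replace $M^2(u)$ by $M^1(u)$ in Theorem 3. The next result rules this out. Its digit construction produces a function with a large set of tangent planes, a phenomenon found by Buczolich [17] for $C^1$ functions of two variables. Cauchy's formula then converts that function into a quadratic map.

**THEOREM 4.** *There is a quadratic map $\Phi:\ell^2\to R^3$, whose components have compact Hessians, such that the values of $\Phi$ at the critical points in some ball fill a box with nonempty interior. Consequently there is a quadratic problem (1.1) with $m=4$, satisfying (1.2), for which $M^1(u)$ contains a line for every $u$ in a nonempty open set.*

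**Proof.** A *digit* is a pair $(a,b)$ with $a\in\{0,1,\mathrm i,1+\mathrm i\}$ and $b\in\{0,\dots,2^{12}-1\}$. Fix a bijection $c=c(a,b)$ from the $2^{14}$ digits onto the Gaussian integers with both coordinates in $\{0,\dots,127\}$. Then $|c|<180$. Let $\lambda=2^{-10}$.

For a word $v$ of $j\ge1$ digits $(a_l,b_l)$, write $c_l=c(a_l,b_l)$ and put

$$y_v=\sum_{l\le j}c_l\lambda^l,\qquad h_v(\zeta)=2^{-j}\big[a_j(\zeta-y_v)+2^{11}b_j\lambda^j\big].$$

For fixed $j$, the $y_v$ are distinct points of the lattice $\lambda^j\mathbb Z[\mathrm i]$ in the unit disk. Let $\gamma_v$ be the positively oriented circle $|\zeta-y_v|=\lambda^j/2$. On the disjoint union of all these circles define the complex measure

$$d\nu=\frac{1}{2\pi\mathrm i}\,h_v(\zeta)\,d\zeta\quad\text{on }\gamma_v.$$

Its variation on $\gamma_v$ is $O(2^{-j}\lambda^{2j})$, so its total variation is finite. On the complex space $L^2(|\nu|)$, regarded as a real separable Hilbert space, consider the continuous quadratic functions

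$$g_0(x)=\int(2x-\zeta x^2)\,d\nu,\qquad g_1(x)=\int x^2\,d\nu .$$

An infinite word determines a point $y=\sum_lc_l\lambda^l$. If $v=v_j$ is its initial segment of length $j$, then $|y-y_v|<\lambda^j/5$. So $y$ lies inside $\gamma_v$, at distance at least $0.3\lambda^j$ from it. It lies outside every other circle $\gamma_{v'}$ of level $j$, at distance at least $0.3|y_{v'}-y_v|$.

Summing inverse squares over the lattice shows that the circles of level $j$ contribute $O(j2^{-j})$ to $\int|\zeta-y|^{-2}d|\nu|$, uniformly in the word. Hence the functions

$$x_y(\zeta)=1/(\zeta-y)$$

belong to $L^2(|\nu|)$. They depend continuously on the word and form a norm-compact set.

The function $g_0+yg_1=\int[2x-(\zeta-y)x^2]\,d\nu$ is stationary at $x_y$. Thus $x_y$ is a critical point of the map $(\operatorname{Re}g_0,g_1)$ into $R\times\mathbb C$. By Cauchy's formula,

$$g_1(x_y)=\sum_j2^{-j}a_j,\qquad g_0(x_y)+yg_1(x_y)=\int x_y\,d\nu=\sum_jh_{v_j}(y).$$

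Subtracting and interchanging the order of summation gives

$$g_0(x_y)=\sum_j2^{-j}\big(2^{11}b_j\lambda^j-a_jy_{v_j}\big)=\sum_j2^{-11j}\big(2^{11}b_j-c_jz_j\big),\qquad z_j=\sum_{l\ge j}2^{j-l}a_l.$$

Here $|c_jz_j|<180\cdot2\sqrt2<2^9$.

Choose the $a_j$ so that $g_1(x_y)$ is a prescribed point of the unit square. Then

$$2^{-11}\operatorname{Re}g_0(x_y)=\sum_j2^{-11j}\big(b_j+\varepsilon_j(b_j)\big),\qquad|\varepsilon_j|\le\tfrac14,$$

where $\varepsilon_j$ depends on no $b_l$ except $b_j$. Given $\rho_0\in[\frac14,\frac74]$, choose successively an integer $b_j$ with $2^{11}\rho_{j-1}-b_j\in[\frac12,\frac32]$, and put

$$\rho_j=2^{11}\rho_{j-1}-b_j-\varepsilon_j(b_j).$$

Every $\rho_j$ stays in $[\frac14,\frac74]$, every $b_j$ is admissible, and the series sums to $\rho_0$. The critical values therefore fill $[2^9,7\cdot2^9]\times[0,1]^2$.

It remains to arrange compactness. Take finite-rank orthogonal projections $0=P_0\le P_1\le\cdots$, increasing to $I$, with $|(I-P_n)x_y|\le4^{-n}$ for all $y$ and all $n\ge1$. The operator

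$$\Theta=\sum_{n\ge0}2^{-n}(P_{n+1}-P_n)$$

is compact, and every $x_y$ is the image of a point in one fixed ball. These points are critical for $\Phi=(\operatorname{Re}g_0,g_1)\circ\Theta$, which has the required properties.

For the last assertion take $f_0=0$, the equality constraints $\Phi(x)+(u_1,u_2,u_3)=0$, and the inequality $|x|^2+u_4\le0$. If $-(u_1,u_2,u_3)$ is in the box and $-u_4$ is large, then $X(u)$ contains a critical point of $\Phi$. Every $y$ with $y_4=0$ whose first three coordinates annihilate the range of $D\Phi$ there belongs to $M^1(u)$. ∎

For cubic data it is the value function itself that can be irregular. The construction uses the polynomial $\chi(\tau)=3\tau^2-2\tau^3$, in the manner of Kupka [7], together with a penalty on a binary tree.

**THEOREM 5.** *For every Lipschitz function $\phi:R\to R$ there is a problem (1.1) in $\ell^2$, with $m=3$, $K=R_-\times\{(0,0)\}$ and data of degree at most three, that satisfies (1.2) and has, for some constant $c$,*

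$$p(u)=\phi(u_3)-cu_2^2\qquad\text{whenever } u_1\le-7,\quad u_2\le-4,\quad 0\le u_3\le1. \tag{4.1}$$

**Proof.** We may assume that $\phi(0)=0$ and that $\phi$ has Lipschitz constant $1$. Let $v$ range over the finite binary words, with length $|v|$, children $v0$ and $v1$, and root $o$. Put $s_v=\sum_{l\le|v|}v_l2^{-l}$.

For $\psi=\phi$ or $\psi=\mathrm{id}$, let $\psi_o=0$ and $\psi_v=\psi(s_v)-\psi(s_{v'})$, where $v'$ is the parent of $v$. Then $|\psi_v|\le2^{-|v|}$. An infinite path $\pi$ from the root determines $s_\pi\in[0,1]$, and $\sum_{v\in\pi}\psi_v=\psi(s_\pi)$.

For families $\tau=(\tau_v)$ such that $\xi_v=2^{-|v|/4}\tau_v$ is square-summable, define

$$g_\psi=\sum_v\psi_v\,\chi(\tau_v),\qquad \Pi=(\tau_o-1)^2+\sum_v2^{-|v|}\big[\tau_v^2(1-\tau_v)^2+(\tau_v-\tau_{v0}-\tau_{v1})^2\big].$$

These are continuous polynomials in $\xi\in\ell^2$. The $g_\psi$ are cubic, and $\Pi=\Pi_3+\sum_v\xi_v^4$ with $\Pi_3$ cubic.

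We claim that, for an absolute constant $c_0$, every $\tau$ admits a path $\pi$ with

$$\sum_v2^{-|v|}\,|\chi(\tau_v)-1_\pi(v)|\le c_0\Pi. \tag{4.2}$$

Let $\bar\tau_v\in\{0,1\}$ be nearest to $\tau_v$. Put $d_v=|\tau_v-\bar\tau_v|$ and $\omega_v=\tau_v^2(1-\tau_v)^2$. The other point of $\{0,1\}$ is at distance at least $\max\{\frac12,d_v\}$ from $\tau_v$, so

$$d_v^2\le4\omega_v,\qquad|\chi(\tau_v)-\bar\tau_v|\le3d_v^2+2d_v^3\le16\,\omega_v.$$

The integers $e_v=\bar\tau_v-\bar\tau_{v0}-\bar\tau_{v1}$ satisfy

$$|e_v|\le e_v^2\le4\big[(\tau_v-\tau_{v0}-\tau_{v1})^2+d_v^2+d_{v0}^2+d_{v1}^2\big],$$

and also $|\bar\tau_o-1|\le4(\tau_o-1)^2$.

Let $\pi$ always proceed to a child with the largest $\bar\tau$, and put $\delta_v=|\bar\tau_v-1_\pi(v)|$. Then $\delta_{v0}+\delta_{v1}$ equals $|\bar\tau_{v0}+\bar\tau_{v1}-1|$ when $v\in\pi$, and $\bar\tau_{v0}+\bar\tau_{v1}$ otherwise. In either case it is at most $\delta_v+|e_v|$. Summing level by level gives

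$$\sum_v2^{-|v|}\delta_v\le2\delta_o+\sum_v2^{-|v|}|e_v|.$$

Together these estimates prove (4.2).

By (4.2), $|g_\psi-\psi(s_\pi)|\le c_0\Pi$ for both choices of $\psi$. Hence

$$g_\phi+2c_0\Pi\ge\phi(g_{\mathrm{id}}). \tag{4.3}$$

Equality holds at every $\tau=1_\pi$, and at these points $g_{\mathrm{id}}=s_\pi$ takes every value in $[0,1]$.

To lower the degree, adjoin one more coordinate $\xi_*$, obtaining a vector $\tilde\xi$. Let $Q(\tilde\xi)$ be the family of products $\tilde\xi_v\tilde\xi_{v'}$ over all ordered pairs of indices, except the pairs $(v,v)$ with $v$ a word. Then $Q$ is a continuous quadratic map into an $\ell^2$ space, and

$$|Q(\tilde\xi)|^2=|\tilde\xi|^4-\sum_v\xi_v^4.$$

As decision variables take $x=(x_v)\in\ell^2$, the number $\xi_*$, and a vector $w$ in the target space of $Q$. Set $\xi_v=2^{-|v|/8}x_v$ and

$$f_0=g_\phi+2c_0\big[\Pi_3+|w|^2-2\langle w,Q(\tilde\xi)\rangle\big],\qquad f_1=|x|^2,\qquad f_2=|\tilde\xi|^2,\qquad f_3=-g_{\mathrm{id}}.$$

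The minimum of $f_0$ over $w$ is $g_\phi+2c_0\Pi-2c_0|\tilde\xi|^4$. By (4.3), $p(u)\ge\phi(u_3)-2c_0u_2^2$ for all $u$. The points $\tau=1_\pi$ have $|x|^2<7$ and $|\xi|^2<4$. A suitable choice of $\xi_*$ therefore gives equality in the range (4.1).

Finally we check (1.2). The lower bound just obtained supplies a quadratic minorant. The constraints bound $x$ and $\xi_*$, and a bound on $f_0$ then bounds $w$. Since $x\mapsto\xi$ is a compact operator, $f_2$ and $f_3$ are weakly continuous on bounded sets, while $f_0$ and $f_1$ are weakly lower semicontinuous there. ∎

**COROLLARY.** *There is a cubic problem satisfying (1.2), and a nonempty open set of feasible parameters, on which $S(u)=\emptyset$ almost everywhere and $\partial p(u)$ is everywhere a segment of length $2$.*

**Proof.** For any countable dense set $Z\subset R$, Benoist [18] constructs a Lipschitz function $\phi$ whose proximal subgradient set is $(-1,1)$ at the points of $Z$ and empty elsewhere. Apply Theorem 5 to this function. In the interior of the range (4.1), $S(u)$ is empty unless $u_3\in Z$, and (1.4) gives

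$$\partial p(u)=\{0\}\times\{-2cu_2\}\times[-1,1].$$ ∎
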